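# Optimal Regret for Adversarial MDPs with Exponentially Many Actions via Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov Decision Processes (MDPs) with adversarial losses, bandit feedback, $d$-dimensional features and a simulator. Dai et al. (2023) obtained regret of order $\sqrt{dK\log A}$ over $K$ episodes with $A$ actions. Their algorithm, however, enumerates the actions and takes time exponential in the horizon $H$. We show that this rate requires only a planner for fixed, known losses. For linear losses and arbitrary transitions, polynomially many calls to an approximate planner give regret $\tilde O(H^{3/2}\sqrt{dK\log A})$, or $\tilde O(H^{2}\sqrt{dK\log A})$ when only the total loss of each episode is revealed. Both bounds are minimax optimal in all four parameters, up to logarithmic factors. In linear MDPs, the algorithm runs in time $\mathrm{poly}(d,H,K,\log A)$ and accesses the actions only through an argmax oracle. The reduction also covers linear-Q MDPs. No learner that treats policies as the arms of a linear bandit and ignores the trajectories can attain these rates. Our main tool is a loss estimator whose magnitude is controlled by the information that one trajectory reveals about a Gaussian perturbation.

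## 1 Introduction

Linear function approximation removes the number of states from both the regret and the running time of reinforcement learning algorithms. The number of actions $A$ is often just as large, since an action may be a matching, a route, or the joint move of a team. One then cannot list the actions, although one can often maximize a linear function over them.

For adversarial losses, Dai et al. (2023) removed $\mathrm{poly}(A)$ from the *regret*. With a simulator, their magnitude-reduced estimator gives $\tilde O(H^3\sqrt{dK\log A})$ in linear-Q MDPs. Both that estimator and the dilated bonuses of Luo et al. (2021) are nonlinear in the features, so every action must be evaluated separately. The bonuses also require a recursion whose cost is exponential in $H$.

The known way to avoid enumeration is to run a linear bandit algorithm on the expected features of policies (van Erven et al., 2025). This costs $\Omega(d\sqrt K)$ regret even with two actions, whichever bandit algorithm is used (Proposition 6.2). We therefore ask:

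***Is optimal regret in adversarial MDPs any harder to compute than a good policy for one known loss?***

For linear losses, we show that it is not, whatever the transitions and the policy class. Table 1 lists the results.

**Table 1: Our results and the closest earlier bounds.** "Aggregate" means that only the total loss of an episode is observed.

| Work | Setting | Simulator | Computation | Regret ($\tilde O$) |
|---|---|---|---|---|
| Dai et al. (2023) | Linear-Q MDP | Yes | Lists actions, exponential in $H$ | $H^3\sqrt{dK\log A}$ |
| van Erven et al. (2025) | Contextual bandit | Yes | Greedy oracle | $d\sqrt K$ |
| Liu et al. (2026) | Linear MDP, aggregate | No | $\mathrm{poly}(A)$ | $d^5H^{9/2}\sqrt K$ |
| Levy et al. (2026) | Linear MDP | No | $\mathrm{poly}(A)$ | $(d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K$ |
| **Corollary 4.3** | Linear losses, any transitions | Yes | Planner | $H^{3/2}\sqrt{dK\log A}$ (tight) |
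| **Theorem 5.2** | Linear MDP | Yes | Greedy oracle | $H^{3/2}\sqrt{dK\log A}$ |
| **Theorem 5.2** | Linear MDP, aggregate | Yes | Greedy oracle | $H^{2}\sqrt{dK\log A}$ (tight) |
| **Theorem 5.3** | Linear-Q MDP, aggregate | Yes | Planner | $H^{2}\sqrt{dK\log A}$ |

Our algorithm adds Gaussian noise to its cumulative loss estimate and executes the policy returned by the planner. Two ingredients make this optimal.

The first is a new form of magnitude reduction. The noise has norm about $\sqrt{dH}$, but a trajectory reveals at most $H\log A$ nats about it. Its conditional mean given the trajectory therefore has norm about $\sqrt{H\log A}$. We do not compute this mean. We use it to certify that a convex program has a bounded solution, and that solution serves in its place.

The second is a rule for the noise covariance. Whenever the planner responds too weakly in some direction, we enlarge the noise in that direction. The total cost is bounded by a log-determinant. Compared with exponential weights, the two factors in the regret swap roles: the dimension enters through the penalty term, and $\log A$ enters through the stability term.

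### 1.1 Related Work

**Adversarial MDPs with Linear Features.** Early results are due to Neu & Olkhovskaya (2021) and Luo et al. (2021). In linear MDPs without a simulator, Liu et al. (2024) obtained $\sqrt K$ regret with an inefficient algorithm. Liu et al. (2026) and Levy et al. (2026) obtain it in time polynomial in $A$; see also Kulkarni et al. (2026). We need a simulator, but we attain the optimal dependence on $d$ and never enumerate the actions.

**Bandits with Optimization Oracles.** For linear bandits with $N$ arms, exponential weights gives $O(\sqrt{dK\log N})$ (Bubeck et al., 2012), and log-concave sampling gives $\tilde O(d\sqrt K)$ efficiently (Hazan & Karnin, 2016). Efficient algorithms with the former rate include those for paths (Maiti et al., 2025) and $m$-sets (Bacchiocchi et al., 2026). Such bounds do not give ours, because $\log N$ is of order $d$ for the policies of a two-action MDP. Banihashem & Hajiaghayi (2026) treat contextual bandits with general policy classes at a cost polynomial in $A$.

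**Perturbation Methods.** Follow-the-Perturbed-Leader (Kalai & Vempala, 2005) was applied to tabular MDPs with bandit feedback by Dai et al. (2022). Wei (2026) obtained $\sqrt K$ regret with it for general linear bandits. We use its interpretation as smoothing (Abernethy et al., 2014). Estimating a loss by the perturbation times the feedback follows Flaxman et al. (2005) and Abernethy et al. (2008). Cancelling bias with a negative regret term follows Lee et al. (2020) and Zimmert & Lattimore (2022).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_C=\sqrt{u^\top Cu}$. The Frobenius projection of a square matrix $X$ onto the symmetric positive semidefinite (PSD) cone is $[X]_+$. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithms of $d$, $H$, $K$, the norm bound $W$ and $\log A$. They never hide $\log A$ itself. Running times are in the real-number model with Gaussian sampling and eigendecompositions.

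**No-Regret Learning in MDPs.** The state space has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. There are $A\ge2$ actions and a fixed transition kernel $\mathbb P$. An adversary fixes losses $\ell_1,\dots,\ell_K:\mathcal S\times\mathcal A\to[0,1]$.

In episode $k$ the learner runs a policy $\pi_k$ and sees the trajectory. Under *per-step feedback* she also sees each loss she incurs. Under *aggregate feedback* she sees only their sum. With $V_k^\pi$ the expected total loss of $\pi$ in episode $k$, the regret is
$$\mathcal R_K=\sup_{\pi\in\Pi}\ \mathbb E\sum_{k=1}^K\big(V_k^{\pi_k}-V_k^{\pi}\big).$$
In Sections 3 and 4, $\Pi$ may be any set of history-dependent policies. Elsewhere it is the set of all Markov policies.

### 2.1 Linear Structure and Oracles

The learner can evaluate features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$.

**Definition 2.1.** The *losses are linear* if $\ell_k(s,a)=\phi(s,a)^\top\theta_{k,h}$ on layer $h$, with $\|\theta_{k,h}\|\le W$. The MDP is a *linear MDP* if, in addition, $W=\sqrt d$ and $\mathbb P(\cdot\mid s,a)=\phi(s,a)^\top\nu_h$ for vector measures $\nu_h$ with $\|\int f\,d\nu_h\|\le\sqrt d\,\|f\|_\infty$.

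**Definition 2.2.** A loss function is *linear-Q* if the action-value function of every Markov policy $\pi$ equals $\phi(s,a)^\top\vartheta_h^\pi$ on layer $h$, with $\|\vartheta_h^\pi\|\le W$. In a *linear-Q MDP*, every $\ell_k$ is linear-Q.

**Definition 2.3.** We use three kinds of access.

- A *simulator* takes $(s,a)$ and returns $s'\sim\mathbb P(\cdot\mid s,a)$. It reveals no losses.
- A *greedy oracle* takes $(s,u)$ and returns a maximizer of $a\mapsto\phi(s,a)^\top u$, with fixed tie-breaking.
- A *planner* takes $w=(w_1,\dots,w_H)$ and $\varepsilon>0$. It returns a possibly random $\pi\in\Pi$ for which $\mathbb E\sum_h\phi(s_h,a_h)^\top w_h$ is within $\varepsilon\|w\|$ of its supremum over $\Pi$.

### 2.2 A Common Protocol

All our settings are instances of one protocol. It has $m$ blocks of dimension $p$. We put $D=mp$ and write $x^j$ for block $j$ of $x\in\mathbb R^D$. Let $\kappa,W\ge1$ and $\zeta\ge0$.

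1. Running $\pi$ produces a vector $x$ with $\|x\|\le1$, law $P_\pi$ and mean $\psi(\pi)$. The learner can simulate $P_\pi$.
2. Some probability measure $\nu$ satisfies $P_\pi\le e^\kappa\nu$ for all $\pi\in\Pi$.
3. In episode $k$, the learner sees $x\sim P_{\pi_k}$ and feedback $y\in[0,1]^m$. There is a hidden $\theta_k$ with $\|\theta_k\|\le W$ such that $\mathbb E|y^j-\langle x^j,\theta_k^j\rangle|\le\zeta$ for every block and every policy.
4. Let $\mathcal X$ be the closed convex hull of $\psi(\Pi)$, and let $\sigma(w)=\max_{u\in\mathcal X}\langle u,w\rangle$. Independent calls to $\mathrm{Plan}(w,\varepsilon)$ return policies with $\mathbb E\langle\psi(\pi),w\rangle\ge\sigma(w)-\varepsilon\|w\|$.

The regret is $\sup_\pi\mathbb E\sum_k\langle\psi(\pi_k)-\psi(\pi),\theta_k\rangle$.

In an MDP, the trajectory law of any policy is at most $A^H$ times that of the uniform policy. Item 2 therefore holds with $\kappa=1+H\ln A$ whenever $x$ is generated from the trajectory by a fixed, possibly random, rule. This is the only way in which $A$ enters our upper bounds.

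## 3 Reducing the Magnitude to $\sqrt\kappa$ via Moment Matching

Draw $g\sim\mathcal N(0,I_D)$, choose a policy $\pi$ from $g$ by any randomized rule, and draw $x\sim P_\pi$. Our loss estimator needs a vector that has the same correlation with $x$ as $g$ has. The conditional mean $\mu(x)=\mathbb E[g\mid x]$ is one such vector, and it is short. The next lemma is a form of the Gaussian level-one inequality; compare Russo & Zou (2016).

**Lemma 3.1.** $\mathbb E\exp(\|\mu(x)\|^2/2)\le e^\kappa$.

*Proof.* The law of $(g,x)$ is at most $e^\kappa$ times $\mathcal N(0,I_D)\otimes\nu$. Under this product measure, $\exp(\langle\mu(x),g\rangle-\|\mu(x)\|^2/2)$ has mean one. Its true mean is therefore at most $e^\kappa$. Apply Jensen's inequality conditionally on $x$. ∎

The map $\mu$ depends on the planner and the transitions, and we have no efficient way to evaluate it. We instead take independent copies $(g_i,x_i)_{i\le n}$ and consider the convex program
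$$\text{minimize}\quad R(z)=\sum_{j=1}^m\Big\|\frac1n\sum_{i=1}^n(z_i^j-g_i^j)(x_i^j)^\top\Big\|_F^2\quad\text{subject to}\quad\|z_i\|\le M\ \text{ for all } i.\tag{1}$$
Given an accuracy $\xi\in(0,1)$, the routine **Reduce** runs $\lceil M^2/\xi^2\rceil$ steps of projected gradient descent on (1), starting at zero with step size $n/2$.

**Lemma 3.2.** Let $n=\lceil\xi^{-2}\rceil$ and $M^2=2\kappa+4\ln(1/\xi)$. The output of Reduce satisfies $\|z_1\|\le M$ and, for every $j$,
$$\big\|\mathbb E[z_1^j(x_1^j)^\top]-\mathbb E[g^j(x^j)^\top]\big\|_F\le\xi\sqrt{3D}.$$

*Proof.* Consider the feasible point $z_i^\circ=\mu(x_i)\mathbb 1[\|\mu(x_i)\|\le M]$. Let $Y_i=\big((z_i^{\circ j}-g_i^j)(x_i^j)^\top\big)_{j\le m}$, with the Frobenius norm taken over all blocks. These variables are i.i.d., and
$$\mathbb E\|Y_i\|^2\le\mathbb E\|z_i^\circ-g_i\|^2\le D.$$
Lemma 3.1 gives $\Pr[\|\mu(x)\|>M]\le\xi^2$. Conditioning on $x_i$ and applying Cauchy–Schwarz,
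$$\|\mathbb EY_i\|\le\mathbb E\big[\|\mu(x)\|\,\mathbb 1[\|\mu(x)\|>M]\big]\le\xi\sqrt D.$$
Hence $\mathbb ER(z^\circ)\le D\xi^2+D/n\le2D\xi^2$.

The function $R$ is $(2/n)$-smooth and the feasible set has radius $M\sqrt n$. After $t$ steps, the optimization error is therefore at most $M^2/t$. So the output satisfies $\mathbb ER(z)\le3D\xi^2$.

Permuting the inputs of Reduce permutes its outputs. Thus $\mathbb E[(z_i^j-g_i^j)(x_i^j)^\top]$ does not depend on $i$, and it equals the expectation of the average in (1). Jensen's inequality finishes the proof. ∎

Like the estimator of Dai et al. (2023), this construction uses simulated samples to reduce magnitude while keeping the mean, here up to a negligible error. Its output is a vector, so the estimated loss stays linear and can be passed to a planner.

## 4 Optimal Regret from a Planner via Calibrated Perturbations

For block-diagonal $C\succeq I$, define the smoothed optimal value
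$$\Phi(w,C)=\mathbb E\,\sigma(w+C^{1/2}g).$$
All derivatives below are in $w$. Since $\sigma$ is convex and 1-Lipschitz, differentiation and Gaussian integration by parts give
$$\nabla\Phi=\mathbb E\,\nabla\sigma(w+C^{1/2}g)\in\mathcal X,\qquad 0\preceq\nabla^2\Phi=\mathbb E\big[C^{-1/2}g\,\nabla\sigma(w+C^{1/2}g)^\top\big]\preceq I.\tag{2}$$

Let $Z=2KDW\kappa$ and $\xi=Z^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. Set
$$\iota=4\ln\frac1\xi,\quad n=\lceil\xi^{-2}\rceil,\quad M=\sqrt{2\kappa+\iota},\quad\gamma=(3DK^2W)^{-2},\quad\lambda=M\sqrt{\iota+\frac K{p\iota}}.$$
A *draw at $(w,C)$* is a pair $(g,x)$ obtained from $g\sim\mathcal N(0,I_D)$, $\pi=\mathrm{Plan}(w+C^{1/2}g,\xi^4)$ and $x\sim P_\pi$.

> **Algorithm 1: Planning with Calibrated Perturbations**
>
> Set $w_1=0$ and $C=\mathrm{diag}(C^1,\dots,C^m)=I$. For $k=1,\dots,K$:
>
> 1. Simulate $n$ fresh draws at $(w_k,C)$. For each block, set
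> $$\Lambda^j=\gamma I+\Big[\frac1n\sum_i(C^j)^{-1/2}g_i^j(x_i^j)^\top\Big]_+.$$
> 2. If some block $j$ and unit vector $u$ satisfy $u^\top(C^j)^{1/2}\Lambda^j(C^j)^{1/2}u<\lambda$, then *inflate*: put $\Delta=(C^j)^{1/2}u/\sqrt\iota$, replace $C^j$ by $C^j+\Delta\Delta^\top$, and go to Line 1. Otherwise set $C_k=C$ and $\Lambda_k=\mathrm{diag}(\Lambda^1,\dots,\Lambda^m)$.
> 3. Make $n$ fresh draws at $(w_k,C_k)$. The first is the real episode, with policy $\pi_k$ and feedback $y_k$. The others are simulated.
> 4. Apply Reduce to these draws, and set $\hat\theta_k^j=(\Lambda_k^j)^{-1}(C_k^j)^{-1/2}z_1^j\,y_k^j$ for each $j$.
> 5. Set $w_{k+1}=w_k-\hat\theta_k$.

**Theorem 4.1.** Suppose $\zeta\le\xi$. Algorithm 1 uses $\mathrm{poly}(Z)$ arithmetic operations, simulated episodes and planner calls, each call with accuracy $1/\mathrm{poly}(Z)$. Its regret is $\tilde O(m\sqrt{pK\kappa})$.

The analysis rests on the following stability lemma, proved in Appendix A.1.

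**Lemma 4.2.** If $\|\Delta\|_{C^{-1}}\le1/\sqrt\iota$, then both
$$\Phi(w+\Delta,C)-\Phi(w,C)-\langle\nabla\Phi(w,C),\Delta\rangle\qquad\text{and}\qquad\Phi(w,C+\Delta\Delta^\top)-\Phi(w,C)$$
are at most $\frac32\Delta^\top\nabla^2\Phi(w,C)\Delta+\xi\|\Delta\|$.

*Proof Sketch of Theorem 4.1.* By (2), $\Lambda^j$ estimates a diagonal block of the Hessian. Lemma 3.2 then makes $\hat\theta_k$ unbiased, apart from the effect of $\gamma$ and negligible errors.

An inflation raises $\Phi$ by $O(\lambda/\iota)$ and raises $\ln\det C$ by about $1/\iota$. All inflations together cost $\tilde O(\lambda D)$. Once Line 2 is passed, we have $\hat\theta_k^\top\Lambda_k\hat\theta_k\le M^2/\lambda$, so each episode costs $O(mM^2/\lambda)$. The bias due to $\gamma$ is cancelled by the amount by which the final $\Phi$ exceeds the comparator's value. The regret is thus $\tilde O(\lambda D+mKM^2/\lambda)$. Appendix A.2 gives the full proof. ∎

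**Corollary 4.3.** Consider any MDP with linear losses, a simulator, and a planner for $\Pi$. With $\mathrm{poly}(d,H,K,W,\log A)$ operations, simulated episodes and planner calls of inverse-polynomial accuracy, Algorithm 1 ensures

- $\mathcal R_K=\tilde O(H^{3/2}\sqrt{dK\log A})$ under per-step feedback;
- $\mathcal R_K=\tilde O(H^{2}\sqrt{dK\log A})$ under aggregate feedback.

*Proof.* Let $x=(\phi(s_h,a_h))_{h\le H}/\sqrt H$. For per-step feedback, take $m=H$, $p=d$, $y^h=\ell_k(s_h,a_h)$ and $\theta_k^h=\sqrt H\theta_{k,h}$. For aggregate feedback, take $m=1$, $p=dH$, $y=\frac1H\sum_h\ell_k(s_h,a_h)$ and $\theta_k=(\theta_{k,h})_h/\sqrt H$, and multiply the regret by $H$. In both cases $\zeta=0$ and $\|\theta_k\|\le HW$. ∎

**Remark 4.4.** A planner is also necessary. Suppose one coordinate of $\phi$ is constantly $1/2$, so that $(1-\phi^\top w_h)/2$ is a linear loss for $\|w\|\le1$. Take any polynomial-time learner with regret $\mathrm{poly}(d,H,\log A)K^{1-c}$ on fixed losses, where $c>0$ is a constant. Run it on this loss inside the simulator and return one of its policies uniformly at random. This is a polynomial-time planner. Corollary 4.3 therefore turns any such learner into one with optimal adversarial regret.

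## 5 Applications to Linear MDPs and Linear-Q MDPs

It remains to build a planner. The next lemma is a finite-horizon version of results of Yin et al. (2022) and Tkachuk et al. (2023). Appendix B.1 includes a proof.

**Lemma 5.1.** Let $c:\mathcal S\times\mathcal A\to[-1,1]$ be a known linear-Q loss. With a simulator and a greedy oracle, one can compute in time $\mathrm{poly}(d,H,1/\varepsilon,\log W)$ a policy that is $\varepsilon$-optimal for $c$ in expectation. The policy makes one greedy call per step.

**Theorem 5.2.** In a linear MDP with a simulator and a greedy oracle, both bounds of Corollary 4.3 are attained in time $\mathrm{poly}(d,H,K,\log A)$.

*Proof.* For $\|w\|=1$, the loss $-\phi^\top w_h$ lies in $[-1,1]$. It is linear-Q with parameter norm at most $1+\sqrt dH$. Lemma 5.1 thus supplies the planner. ∎

In a linear-Q MDP, the losses need not be linear in $\phi$. They are, however, linear in features that the simulator can estimate. Fix a deterministic policy $\pi_0$ and write $\phi_0(s)=\phi(s,\pi_0(s))$.

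**Theorem 5.3.** Consider a linear-Q MDP with a simulator and aggregate feedback. Regret $\tilde O(H^2\sqrt{dK\log A})$ is attained with $\mathrm{poly}(d,H,K,W,\log A)$ operations and oracle calls in each of two cases.

- **(a)** A planner is available for the features $\phi-\phi_0$.
- **(b)** A greedy oracle is available and the loss space is known. That is, $\ell_k=\chi^\top\alpha_k$ with $\|\alpha_k\|\le W$ for a known map $\chi$ into the unit ball of $\mathbb R^{dH}$, and $\chi^\top w$ is linear-Q whenever $\|w\|\le1$.

The proof is in Appendix B.2. Part (a) uses linearity only for the action values of the single policy $\pi_0$.

## 6 Lower Bounds

The following statements hold even when the transitions are known and computation is free. They are proved in Appendix C.

**Proposition 6.1.** Let $d\ge2$, and let $K$ be sufficiently large in terms of $d$ and $H$.

- **(a)** If $\ln d\le\lfloor H/2\rfloor\ln A\le d$, some MDP with linear losses forces regret $\tilde\Omega(H^{3/2}\sqrt{dK\log A})$ under per-step feedback.
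- **(b)** If $\ln d\le\ln A\le d$, some linear MDP forces regret $\tilde\Omega(H^2\sqrt{dK\log A})$ under aggregate feedback.

Call a learner *trajectory-blind* if she chooses $\pi_k$ using only the model, her earlier policies and the total losses observed. Any linear bandit algorithm run on the arms $\psi(\pi)$ is of this kind.

**Proposition 6.2.** For $d\ge2$ and $K\ge d^2$, there is a linear MDP with $H=A=2$ in which every trajectory-blind learner has worst-case regret $\Omega(d\sqrt K)$.

In the same MDP, Algorithm 1 has regret $\tilde O(\sqrt{dK})$.

## 7 Conclusion

With a simulator and linear losses, minimax-optimal adversarial regret is polynomial-time equivalent to planning. In linear MDPs, this removes $\mathrm{poly}(A)$ from the running time while keeping the optimal dependence of the regret on $d$, $K$ and $A$.

Our results have several limits. They use a simulator, and the polynomial in the running time has large degree. Under per-step feedback, we prove the power of $H$ optimal for general transitions but not for linear MDPs. For linear-Q MDPs with an unknown loss space, we need a planner, because a perturbed loss need not be linear-Q. Whether a greedy oracle suffices there is left open.

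# Supplementary Materials

## A Omitted Proofs in Section 4

### A.1 Stability of the Smoothed Value

*Proof of Lemma 4.2.* We may assume $\Delta\ne0$. Note that $\iota\ge4$ once $c_0\ge2$. Write $\Delta=rC^{1/2}u$ with $\|u\|=1$ and $0<r\le1/\sqrt\iota$. Let $g_\perp$ be a standard Gaussian on $u^\perp$, and define
$$f(v)=\mathbb E\,\sigma\big(w+C^{1/2}(g_\perp+vu)\big),\qquad v\in\mathbb R.$$
This function is convex and $(\|\Delta\|/r)$-Lipschitz. So $f''$ is a nonnegative measure of mass at most $2\|\Delta\|/r$.

Let $\rho_s$ be the density of $\mathcal N(0,s)$. Then $\Delta^\top\nabla^2\Phi\,\Delta=r^2\int\rho_1(v)f''(dv)$. By Taylor's formula and the heat equation, the two quantities in the lemma equal
$$\int_0^r(r-t)\int\rho_1(v-t)\,f''(dv)\,dt\qquad\text{and}\qquad\frac12\int_1^{1+r^2}\!\!\int\rho_s(v)\,f''(dv)\,ds.$$

For $|v|\le\sqrt\iota$, we have $\rho_1(v-t)/\rho_1(v)\le e^{|v|r}\le e$ and $\rho_s(v)/\rho_1(v)\le e^{v^2r^2/2}\le e$. For $|v|>\sqrt\iota$, we have $|v-t|\ge\frac34\sqrt\iota$ and $s\le2$, so both densities are at most $e^{-\iota/4}=\xi$. Each quantity is therefore at most
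$$\frac{r^2}2\Big(e\int\rho_1(v)f''(dv)+\frac{2\xi\|\Delta\|}r\Big)\le\frac32\Delta^\top\nabla^2\Phi\,\Delta+\xi\|\Delta\|.\qquad∎$$

### A.2 Proof of Main Theorem

Call a quantity *polynomial* if it is at most $(Z\iota)^c$, and *negligible* if it is at most $\xi(Z\iota)^c$. Here $c$ is an absolute constant that does not depend on $c_0$. The numbers $\lambda$, $M$ and $1/\gamma$ are polynomial. Since $\iota=4c_0\ln Z$, any fixed negligible bound is at most one when $c_0$ is large enough.

**Step 1: Deterministic bounds.** Every inflation satisfies
$$\|\Delta\|_{C^{-1}}^2=1/\iota,\qquad\gamma\|\Delta\|^2\le\Delta^\top\Lambda^j\Delta\le\lambda/\iota.\tag{3}$$
It multiplies $\det C$ by $1+1/\iota$ and adds at most $\lambda/(\iota\gamma)$ to $\operatorname{tr}C$.

Suppose $N$ inflations have occurred, and let $t=N/(\iota D)$. From $\ln\det C\le D\ln(\operatorname{tr}C/D)$ we get
$$\frac t2\le\ln\Big(1+\frac{t\lambda}\gamma\Big)\le\ln(1+t)+\ln\frac\lambda\gamma\le\frac t4+\ln\frac{e\lambda}\gamma.$$
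Hence $N\le N_0:=4\iota D\ln(e\lambda/\gamma)$. Line 1 runs at most $K+N_0$ times, which proves the claim on computation.

After Line 2, $G=C_k^{1/2}\Lambda_kC_k^{1/2}\succeq\lambda I$. We have $\hat\theta_k=C_k^{1/2}G^{-1}a$, where $a=(z_1^jy_k^j)_j$ has norm at most $M$. Therefore
$$\|\hat\theta_k\|_{C_k^{-1}}\le M/\lambda\le1/\sqrt\iota,\qquad\gamma\|\hat\theta_k\|^2\le\hat\theta_k^\top\Lambda_k\hat\theta_k=a^\top G^{-1}a\le M^2/\lambda.\tag{4}$$
In particular, $\|\Delta\|$, $\|\hat\theta_k\|$, $\|w_k\|$ and $\operatorname{tr}C$ are always polynomial.

**Step 2: An approximate planner gives approximate derivatives.** Fix a pair $(w,C)$ reached by the algorithm. Put $\omega=w+C^{1/2}g$ and $\bar\psi=\mathbb E[x\mid g]\in\mathcal X$. Then $\langle\bar\psi,\omega\rangle\ge\sigma(\omega)-\delta$, where $\delta=\xi^4\|\omega\|$.

Let $v$ be a coordinate vector and let $t=\xi^2$. Since $\sigma(\omega\pm tv)\ge\langle\bar\psi,\omega\pm tv\rangle$, the number $\langle\bar\psi,v\rangle$ lies in the interval
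$$\Big[\frac{\sigma(\omega)-\sigma(\omega-tv)-\delta}t,\ \frac{\sigma(\omega+tv)-\sigma(\omega)+\delta}t\Big].$$
So does $\langle\nabla\sigma(\omega),v\rangle$, which exists almost surely. By $\nabla^2\Phi\preceq I$, the expected length of the interval is at most $t+2\mathbb E\delta/t$. Summing over coordinates,
$$\mathbb E\|\bar\psi-\nabla\sigma(\omega)\|^2\le2\,\mathbb E\|\bar\psi-\nabla\sigma(\omega)\|\le2D\xi^2(1+2\mathbb E\|\omega\|).$$
Write $\nabla^2_j\Phi$ for the $j$-th diagonal block of the Hessian. By (2) and Cauchy–Schwarz,
$$\|\mathbb Ex-\nabla\Phi\|\quad\text{and}\quad\big\|\mathbb E[(C^j)^{-1/2}g^j(x^j)^\top]-\nabla_j^2\Phi\big\|_F\quad\text{are negligible.}\tag{5}$$

Define the error of one execution of Line 1 as $\eta=\sum_j\|\Lambda^j-\gamma I-\nabla_j^2\Phi\|_F$. Each sample average in Line 1 has expected Frobenius error at most $\sqrt{p/n}$. The projection $[\cdot]_+$ does not increase the distance to the PSD matrix $\nabla_j^2\Phi$. So $\eta$ has negligible expectation given the past. By Step 1, the sum of all these errors has negligible expectation too.

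**Step 3: The mean of the estimator.** Let $\mathbb E_k$ condition on everything before Line 3 of episode $k$. Let $\eta_k$ be the error of the last execution of Line 1 in that episode, and put $\bar x_k=\nabla\Phi(w_k,C_k)$.

Replacing $y_k^j$ by $\langle x_1^j,\theta_k^j\rangle$ changes $\mathbb E_k[z_1^jy_k^j]$ by at most $M\zeta$. The real draw has the same law as the simulated ones, so Lemma 3.2 applies. Together with (5), it shows that $\mathbb E_k[(C_k^j)^{-1/2}z_1^jy_k^j]$ is within a negligible distance of $\nabla_j^2\Phi(w_k,C_k)\theta_k^j$. Multiplying by $(\Lambda_k^j)^{-1}$ gives
$$\mathbb E_k\hat\theta_k=\theta_k-\gamma\Lambda_k^{-1}\theta_k+r_k,\qquad\|r_k\|\le W\eta_k/\gamma+\text{negligible}.$$

Let $B=\max_{u,u'\in\mathcal X}\|u-u'\|_{C_K}$. We have $\Lambda_k^{-1}\preceq I/\gamma$. Since $C$ only grows and $\lambda\ge1$, we also have $\Lambda_k^{-1}\preceq C_k/\lambda\preceq C_K$. For any fixed $\tilde x\in\mathcal X$, Cauchy–Schwarz yields
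$$\gamma\,|\langle\bar x_k-\tilde x,\Lambda_k^{-1}\theta_k\rangle|\le\sqrt\gamma\,WB=\frac B{3DK^2}.$$
Consequently,
$$\mathbb E\sum_k\langle\bar x_k-\tilde x,\theta_k\rangle\le\mathbb E\Big[\sum_k\langle\bar x_k-\tilde x,\hat\theta_k\rangle+\frac B{3DK}\Big]+\text{negligible}.\tag{6}$$

**Step 4: An upper bound on the final potential.** By Lemma 4.2 and (3), an inflation raises $\Phi$ by at most
$$\tfrac32\big(\lambda/\iota+\eta\|\Delta\|^2\big)+\xi\|\Delta\|.$$
A PSD matrix with $m$ diagonal blocks is at most $m$ times its block-diagonal part. By Lemma 4.2 and (4), Line 5 therefore raises $\Phi$ by at most
$$-\langle\bar x_k,\hat\theta_k\rangle+\tfrac{3m}2\big(M^2/\lambda+\eta_k\|\hat\theta_k\|^2\big)+\xi\|\hat\theta_k\|.$$
Initially $\Phi(0,I)\le\sqrt D$. Summing all the changes gives
$$\mathbb E\Big[\Phi(w_{K+1},C_K)+\sum_k\langle\bar x_k,\hat\theta_k\rangle\Big]\le\sqrt D+6\lambda D\ln\frac{e\lambda}\gamma+\frac{3mKM^2}{2\lambda}+\text{negligible}.\tag{7}$$

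**Step 5: A lower bound on the final potential.** We may assume that $\mathcal X$ is not a single point. Choose a basis $u_i=a_i-b_i$, $i\le r\le D$, of the span of $\mathcal X-\mathcal X$, with $a_i,b_i\in\mathcal X$ and with maximal absolute determinant. This is a barycentric spanner (Awerbuch & Kleinberg, 2004): by Cramer's rule, every element of $\mathcal X-\mathcal X$ has coefficients in $[-1,1]$. Hence $B\le\sum_i\|u_i\|_{C_K}$.

Let $x^\circ=\frac1{2r}\sum_i(a_i+b_i)$. For every $\omega$,
$$\sigma(\omega)-\langle x^\circ,\omega\rangle\ge\frac1{2r}\sum_i|\langle u_i,\omega\rangle|.$$
A Gaussian with standard deviation $s$ has mean absolute value at least $s\sqrt{2/\pi}$. Thus $\Phi(w,C_K)\ge\langle x^\circ,w\rangle+B/(3D)$ for all $w$. Also $\Phi(w,C_K)\ge\langle\psi(\pi),w\rangle$ for every $\pi$.

Fix a comparator $\pi$ and set $\tilde x=(1-\frac1K)\psi(\pi)+\frac1Kx^\circ$. Averaging the two inequalities gives
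$$\Phi(w_{K+1},C_K)\ge-\sum_k\langle\tilde x,\hat\theta_k\rangle+\frac B{3DK}.\tag{8}$$

**Step 6: Combining the bounds.** The terms involving $B$ cancel in (6)–(8). By (5), replacing $\bar x_k$ with $\psi(\pi_k)$ has a negligible effect in expectation. By item 3 of the protocol, $\langle\cdot,\theta_k\rangle$ varies by at most $3m$ on $\mathcal X$. So replacing $\tilde x$ with $\psi(\pi)$ costs at most $3m$ in total.

Since $\ln(e\lambda/\gamma)=O(\iota)$, the regret is at most
$$\sqrt D+6\lambda D\ln\frac{e\lambda}\gamma+\frac{3mKM^2}{2\lambda}+3m+1=O\Big(mM\sqrt\iota\,\big(\sqrt{pK}+p\iota\big)\Big).$$
For $K\ge p$, this is $\tilde O(m\sqrt{pK\kappa})$. For $K<p$, the trivial bound $3mK$ suffices. ∎

## B Omitted Proofs in Section 5

### B.1 Planning with a Greedy Oracle

*Proof of Lemma 5.1.* Assume $\varepsilon\le1$. For each layer, keep a list of state-action pairs, initially empty. Let $\Gamma_h$ be $\beta I$ plus the sum of $\phi\phi^\top$ over the list, where $\sqrt\beta=\varepsilon/(16HW\sqrt d)$.

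Call $s\in\mathcal S_h$ *covered* if $\|\Gamma_h^{-1/2}\phi(s,a)\|_\infty\le1$ for all $a$. With $2d$ greedy calls, we either verify this or find a violating action. Adding a violating pair to the list at least doubles $\det\Gamma_h$. A list of length $L$ thus satisfies $2^L\le(1+L/(d\beta))^d$, so $L\le L_0=O(d\log(2/\beta))$.

A *pass* goes through $h=H,\dots,1$. For each listed pair $(s,a)$ in layer $h$, it averages the total loss of $n'$ rollouts that start at $(s,a)$ and follow the policy already built for later layers. Call this average $\hat q(s,a)$. The pass then sets
$$u_h=\Gamma_h^{-1}\sum\phi(s,a)\hat q(s,a),\qquad\hat\pi(s)\in\arg\min_a\phi(s,a)^\top u_h\quad(s\in\mathcal S_h),$$
where the sum runs over the list. Finally, it runs $n'$ rollouts of $\hat\pi$ from $s_1$.

Whenever a rollout has to choose an action at an uncovered state, we add a violating pair and start a new pass with fresh samples. There are at most $HL_0+1$ passes. We return the policy of the pass that finishes.

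To analyze one pass, consider an idealized version that never aborts. Its policy $\tilde\pi$ is greedy for $u_h$ at covered states. At uncovered states, it is greedy for its own true action values, which depend only on later layers. Couple the two versions so that they agree unless the real pass aborts.

Let $\tau=\varepsilon/(16H\sqrt{dL_0})$ and $\delta=\varepsilon/(8H(HL_0+1))$. For a polynomially large $n'$, each of the following events has probability at most $\delta$.

- Some average in the idealized pass differs from the corresponding action value of $\tilde\pi$ by more than $\tau$. This follows from Hoeffding's inequality, conditioning on the later layers.
- The policy $\tilde\pi$ meets an uncovered state with probability above $\varepsilon/(8H)$, but none of the final rollouts does.

Suppose neither event occurs in any pass, and consider the pass that finishes. The ridge formula gives $\|u_h-\vartheta_h^{\tilde\pi}\|_{\Gamma_h}\le\tau\sqrt{L_0}+\sqrt\beta W$. At covered states we have $\|\phi\|_{\Gamma_h^{-1}}\le\sqrt d$, so every action value is estimated within $\varepsilon/(8H)$.

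Hence $\tilde\pi$ is within $\varepsilon/(4H)$ of greedy for its own action values at every state. By the performance difference lemma, it is $\varepsilon/4$-optimal. The policies $\hat\pi$ and $\tilde\pi$ agree until an uncovered state is met, so their values differ by at most $\varepsilon/4$. The bad events have total probability at most $\varepsilon/(4H)$, and so they contribute at most $\varepsilon/2$. ∎

### B.2 Linear-Q MDPs

*Proof of Theorem 5.3.* In both parts, take $m=1$, $p=dH$ and $y=\frac1H\sum_h\ell_k(s_h,a_h)$.

**(a)** Let $\vartheta_{k,h}$ be the parameters of $\pi_0$ for the loss $\ell_k$. Put $f_1=0$, and for $h\ge2$ put $f_h=\mathbb E_{s'\sim\mathbb P(\cdot\mid s_{h-1},a_{h-1})}\phi_0(s')$. Summing the Bellman equations of $\pi_0$ along any trajectory gives
$$\sum_h\ell_k(s_h,a_h)=\sum_h\langle\phi(s_h,a_h)-f_h,\vartheta_{k,h}\rangle.$$

After each real or simulated episode, estimate $f_h$ by an average $\hat f_h$ of $n'$ fresh simulator samples, with $\hat f_1=0$. Define
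$$x=\frac{(\phi(s_h,a_h)-\hat f_h)_h}{2\sqrt H},\qquad\theta_k=\frac{2(\vartheta_{k,h})_h}{\sqrt H}.$$
Then $\|x\|\le1$, $\|\theta_k\|\le2W$ and $\langle\psi(\pi),\theta_k\rangle=V_k^\pi/H$. Moreover, $\mathbb E|y-\langle x,\theta_k\rangle|\le W/\sqrt{n'}$, which is at most $\xi$ for a polynomially large $n'$.

Up to a shift that does not depend on $\pi$, the vector $2\sqrt H\psi(\pi)$ equals $\big(\mathbb E_\pi[\phi(s_h,a_h)-\phi_0(s_h)]\big)_h$. The given planner therefore implements Plan, and Theorem 4.1 applies.

**(b)** Take $x=\frac1H\sum_h\chi(s_h,a_h)$ and $\theta_k=\alpha_k$. Lemma 5.1, applied to $-\chi^\top w/\|w\|$, implements Plan, and Theorem 4.1 applies. ∎

## C Omitted Proofs in Section 6

We use the following result of Cohen et al. (2017, Theorem 1). Suppose a learner picks one of $q\ge2$ arms in each of $r$ tasks. Each arm has a loss in $[0,1]$, and only the sum over the chosen arms is observed. For $K$ large enough, the worst-case expected regret is $\tilde\Omega(r^2\sqrt{qK})$.

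*Proof of Proposition 6.1.* Let $b=\lfloor H/2\rfloor\ln A$ in part (a), and $b=\ln A$ in part (b). Set
$$r=\min\{\lfloor b/\ln d\rfloor,\lfloor d/2\rfloor\},\qquad q=\lfloor d/r\rfloor.$$
Then $r=\Omega(b/\ln d)$, $q\ge2$, $d/2\le rq\le d$ and $q^r\le e^b$.

Represent a tuple in $[q]^r$ by its indicator vector divided by $\sqrt r$. Its loss, divided by $r$, lies in $[0,1]$. This loss is linear in the feature, with parameter norm at most $\sqrt d$.

**(a)** Use deterministic transitions in which the first $\lfloor H/2\rfloor$ actions spell out a tuple. These layers have zero features. In every later layer, all actions have the feature of that tuple, and the same loss vector is used. An episode is then one round of the $r$-task problem, scaled by at least $H/(2r)$. The regret is $\tilde\Omega(Hr\sqrt{qK})=\tilde\Omega(H\sqrt{bdK})$.

**(b)** Use one state per layer, with each action selecting a tuple. This is a linear MDP, because every feature has inner product one with the vector whose $rq$ entries all equal $1/\sqrt r$. Under aggregate feedback, it is the problem with $rH$ tasks, scaled by $1/r$. The regret is $\tilde\Omega(H^2r\sqrt{qK})=\tilde\Omega(H^2\sqrt{bdK})$. ∎

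*Proof of Proposition 6.2.* Let $t=\lfloor d/2\rfloor$. Both actions at $s_1$ have the same unit feature and zero loss, and they lead to a uniformly random state in $[t]$. The $2t$ state-action pairs of the second layer have one-hot features.

Choose a good action at each state uniformly and independently, and put $\Delta=t/(4\sqrt K)\le1/4$. All second-layer losses are independent Bernoulli variables. Their mean is $1/2-\Delta$ for good actions and $1/2$ for the others.

Under any policy, the total loss is Bernoulli with mean in $[1/4,1/2]$. Changing the good action at one state moves this mean by at most $\Delta/t$. The two resulting histories of a trajectory-blind learner therefore have KL divergence at most $6K\Delta^2/t^2=3/8$. By Pinsker's inequality, their total variation distance is below $1/2$.

Averaged over the choice of good actions, her policy therefore picks the wrong action with probability at least $1/4$, at every state and in every episode. Her expected regret is at least $K\Delta/4=t\sqrt K/16$. Some fixed loss sequence attains this bound. ∎
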